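# OPTIMAL BIAS-VARIANCE TRADEOFF IN ONLINE DERIVATIVE ESTIMATION FOR PIECEWISE SMOOTH SIMULATORS WITH CONTROLLABLE RANDOM INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error rates for finite-difference estimators are usually derived for independent runs or common random numbers. A simulation user can do more, by choosing the random inputs of each run in light of earlier outputs. We determine the best error exponent that this allows. We consider black-box simulators with a fixed number of branch conditions, whose branches and conditions are infinitely differentiable, with bounds independent of the number $d$ of Gaussian inputs. Suppose that any $q$ conditions cross transversally and that the mean output has $\beta\ge q$ bounded derivatives. For a derivative of order $k<\beta$ and any $\varepsilon>0$, an online procedure attains mean square error $O(n^{-\gamma+\varepsilon})$ after $n$ simulator calls, uniformly in $d$, where $\gamma=\min\{1,2(\beta-k)/(2\beta-q)\}$. No adaptive procedure has a better exponent once the model class allows $q+2$ conditions, large enough bounds, and $d$ of order $\log n$. On such classes, an unbiased estimator with uniformly bounded variance and expected number of calls exists if $q>2k$, and does not exist if $q<2k$.

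## 1 INTRODUCTION

Let $f(x)=E\,g(x,Z)$ be the mean output of a simulation model, where $x\in[-1,1]$ is a parameter and $Z\sim N(0,I_d)$ collects the random inputs. We wish to estimate $\theta=f^{(k)}(0)$, for example a gradient component ($k=1$) or the gamma of an option ($k=2$). The simulator is a black box. One call returns $g(x,z)$ at a pair $(x,z)$ of our choice, and nothing else.

The standard tool is a finite difference with perturbation size $\delta$. If $f$ has $\beta$ bounded derivatives, a suitable difference formula has bias of order $\delta^{\beta-k}$. With $n$ independent runs its variance is of order $\delta^{-2k}/n$. For the central difference ($k=1$, $\beta=3$), balancing the two gives a mean square error (MSE) of order $n^{-2/3}$. When $g$ has jumps, common random numbers (CRN) typically reduce the variance to $\delta^{1-2k}/n$, which gives $n^{-4/5}$ (Glasserman 2004, Section 7.1).

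Duplay, Lam, and Zhang (2018) showed that the first of these rates can be attained online, that is, without knowing $n$. They left open what can be gained by combining their scheme with CRN and randomized multilevel debiasing. Behind this lies a more basic question. CRN is only one way to use control over $z$. What is the optimal bias-variance tradeoff when every way is allowed, including adaptive ones?

We answer this question for simulators of the form

$$g(x,z)=\sum_{A\subseteq\{1,\dots,m\}}F_A(x,z)\prod_{i\in A}\mathbf 1\{h_i(x,z)>0\}. \tag{1}$$

By inclusion-exclusion, (1) describes any program that selects a smooth output formula according to the signs of $m$ smooth quantities. We call the $h_i$ *guards* and the $F_A$ *pieces*. They are unknown and cannot be queried separately. We assume that they are infinitely differentiable, with moment bounds that do not depend on $d$. We also assume, in a quantitative form, that whenever $q$ or fewer guards vanish together, their gradients in $z$ are linearly independent. We call $q$ the order of transversality.

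Our main result is that, for $\beta\ge\max\{k+1,q\}$, the minimax MSE over all procedures making $n$ calls is

$$n^{-\gamma+o(1)},\qquad \gamma=\min\Big\{1,\ \frac{2(\beta-k)}{2\beta-q}\Big\}. \tag{2}$$

The upper bound is attained online and is uniform in $d$. The lower bound holds when $m\ge q+2$, the bounds defining the class are large enough, and $d\ge2\log_2n+q+2$.

For $q=0$ and $q=1$, (2) gives the classical exponents of independent sampling and CRN. On these classes, therefore, no manipulation of the random inputs improves the exponent. Each further order of transversality improves it, until the canonical value 1 is reached at $q=2k$. For $q>2k$ the tradeoff disappears: there is an unbiased estimator whose variance and expected number of calls are bounded independently of $d$.

The reason for (2) is as follows. We average $g$ over a random slice of the input space, whose dimension does not grow with $d$. Although $g$ jumps, the $q$th differences in $x$ of this average have size about $\delta^q$. The average can be computed to accuracy about $1/N$ from $N$ calls. With $N=\delta^{-q}$, variance times cost is about $\delta^q$, so the variance $\delta^{-2k}/n$ is replaced by $\delta^{q-2k}/n$. Conversely, $q+2$ guards can enclose a simplex of diameter $\delta$, which an input hits with probability about $\delta^q$. Only $O(\log n)$ further inputs are needed to hide more such simplices, at unrelated locations, than any procedure can find.

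Classical finite-difference rates are studied by Fox and Glynn (1989) and L'Ecuyer and Perron (1994). Lam, Li, and Zhang (2021) prove minimax bounds, while Lam, Zhang, and Zhang (2023) and Li, Lam, and Peng (2026) sharpen the constants. These works do not choose the random inputs adaptively. Ma and Huang (2025) debias finite differences of differentiable functions by telescoping. For discontinuous outputs, unbiased estimators are available when the model's structure is accessible, through conditioning (Gong and Ho 1987), integration by parts (Fournié et al. 1999; Peng et al. 2018), or root-finding on the guards (Lakshtanov 2026). To our knowledge, the minimax exponent for black-box outputs with adaptively chosen inputs has not been identified before.

Our procedure builds on several known ideas. Closest to the slices are the smoothing of a discontinuity along a chosen direction (Bayer, Ben Hammouda, and Tempone 2020), along random segments (Richardson et al. 2024), and by path branching (Giles and Haji-Ali 2022). Obtaining dimension-free bounds by rotating independent Gaussian vectors goes back to Maurey and Pisier (Pisier 1986). We use a fitted approximation as a control variate (Bakhvalov 1959) and analyze the fit by the counting argument of Blumer et al. (1987). Levels are combined as in Giles (2008) and Rhee and Glynn (2015).

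Throughout, cost means the number of simulator calls. The procedure has large constants and substantial arithmetic overhead, and we do not propose it as a practical method in its present form.

Section 2 describes the procedure, Section 3 proves the upper and lower bounds, and Section 4 gives examples and comparisons.

## 2 PROCEDURE

Fix integers $k\ge1$, $q\ge0$ and $\beta\ge\max\{k+1,q\}$. The procedure has two tuning parameters, an integer $r\ge1$ and a number $\alpha\in(0,1)$.

**Differences.** Choose weights $c_0,\dots,c_{\beta-1}$ so that

$$D_\delta\varphi=\delta^{-k}\sum_{j=0}^{\beta-1}c_j\,\varphi(j\delta/\beta)$$

equals $\varphi^{(k)}(0)$ for every polynomial $\varphi$ of degree less than $\beta$. Put $\delta_l=2^{-l}$, $\Delta_0=D_1$, and $\Delta_l=D_{\delta_l}-D_{\delta_{l-1}}$ for $l\ge1$. Each $\Delta_l$ has at most $2\beta$ nodes and coefficients of order $\delta_l^{-k}$. For $l\ge1$, its nodes lie in $[0,2\delta_l]$ and it annihilates polynomials of degree less than $\beta$.

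**Slices.** Let $Q=[0,1]^r$, and fix a smooth probability density $\omega$ with compact support in the interior of $Q$. For independent $N(0,I_d)$ vectors $W=(W_0,\dots,W_r)$, define

$$z(u)=\frac{W_0+u_1W_1+\dots+u_rW_r}{\sqrt{1+|u|^2}},\qquad f_W(x)=\int_Qg(x,z(u))\,\omega(u)\,du .$$

Each $z(u)$ is standard normal, so $Ef_W(x)=f(x)$.

**Integration on a slice.** Given $N$, split $Q$ into $\lceil N^{\alpha/r}\rceil^r$ equal subcubes, and let $s=\lceil7r/\alpha\rceil$. Let $\mathcal H_N$ be the finite set of functions of $u$ that have the form (1) on each subcube, with polynomial guards and pieces of degree less than $s$. The coefficients, taken about a corner of the subcube, must be multiples of $N^{-6}$ in $[-N^\alpha,N^\alpha]$. We estimate $f_W(x)$ as follows, drawing all points independently from $\omega$.

1. Evaluate $g(x,z(\cdot))$ at $N$ points. Let $\hat\varphi$ be the first member of $\mathcal H_N$ that is within $1/N$ of all these values, or zero if there is none.
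2. Return $I_N(x)$, the average of $\hat\varphi$ over $N^2$ new points plus the average of $g(x,z(\cdot))-\hat\varphi$ over $N$ further points.

This uses $2N$ calls, and $E[I_N(x)\mid W]=f_W(x)$ however poor the fit is. The search in the first step can be done separately on each subcube, over polynomially many candidates.

A *level-$l$ sample* $\xi_l$ is obtained by drawing one slice and applying $\Delta_l$ to the values $I_{N_l}(x)$ on that slice, where $N_l=2^{ql}$. It has mean $\Delta_lf$ and uses at most $4\beta N_l$ calls. Algorithm 1 keeps a running average at each level.

---

**Algorithm 1** Online sliced finite differences for estimating $f^{(k)}(0)$.

1. **Inputs:** simulator $g$; integers $k,\beta,q,m$; tuning parameters $r,\alpha$
2. **Initialize:** $T_l\leftarrow(l+1)^2N_l$ and $\theta_l\leftarrow0$ for $l\ge0$; $t\leftarrow1$
3. **repeat**
4. &emsp; for each $l$ such that $T_l$ divides $t$, draw a new $\xi_l$ and set $\theta_l\leftarrow(1-T_l/t)\,\theta_l+(T_l/t)\,\xi_l$
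5. &emsp; $L\leftarrow\max\{l:(l+1)^2\,2^{(2\beta-q)l}\le t\}$
6. &emsp; $\hat\theta\leftarrow\theta_0+\dots+\theta_L$; $t\leftarrow t+1$
7. **until** interrupted
8. **Output:** $\hat\theta$

---

We write $\hat\theta_n$ for the estimate from the last round completed within $n$ calls. The algorithm does not know $n$.

## 3 THEORETICAL GUARANTEES AND ANALYSIS

Fix a sequence of constants $K_1,K_2,\dots$. We write $\nabla$ for differentiation in $z$, $|\cdot|$ for the Euclidean norm of an array, and $\|X\|_p=(E|X|^p)^{1/p}$.

**Assumption 1** The simulator has the form (1). Every guard and piece $\varphi$ is infinitely differentiable, and $\|\partial_x^a\nabla^b\varphi(x,Z)\|_j\le K_j$ for all $x$, all $j\ge1$ and all $a+b\le j$.

**Assumption 2** For every nonempty set $I$ of at most $q$ guards, the quantity

$$\Gamma_I=\det\big(\nabla h_i\cdot\nabla h_{i'}\big)_{i,i'\in I}+\sum_{i\in I}h_i^2$$

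satisfies $\|1/\Gamma_I(x,Z)\|_j\le K_j$ for all $x$ and all $j\ge1$.

**Assumption 3** The derivative $f^{(\beta-1)}$ exists and is $K_1$-Lipschitz on $[-1,1]$.

Assumption 1 uses the usual Sobolev norms of Malliavin calculus. Assumption 2 is empty when $q=0$, and it places no restriction on how $q+1$ or more guards meet. The condition $\beta\ge q$ is natural because, as Lemma 2 will show, the first two assumptions already give $f$ nearly $q$ derivatives.

Below, $C$ denotes a constant that may depend on the fixed parameters and on the $K_j$. It never depends on $d$, on $n$, or on the particular simulator. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

### 3.1 Upper Bound

**Theorem 1** (Online error bounds, uniform in the dimension)
Let $k\ge1$, $q\ge0$, $\beta\ge\max\{k+1,q\}$ and $\varepsilon\in(0,1)$. There are $r$ and $\alpha$, depending only on $m,q,\varepsilon$, such that the following hold under Assumptions 1–3, for every $d$ and every $n\ge7\beta$.

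1. If $q\le2k$, then $E(\hat\theta_n-\theta)^2\le Cn^{-2(\beta-k)/(2\beta-q)+\varepsilon}$.
2. If $q>2k$, then $E(\hat\theta_n-\theta)^2\le C/n$. Moreover, if a level $l$ is drawn with probability $p_l\propto1/T_l$, then $\xi_l/p_l$ is unbiased for $\theta$, and its variance and expected number of calls are at most $C$.

If $\beta=q$, Assumption 3 can be omitted, and $f$ is automatically $k$ times continuously differentiable.

The proof uses three lemmas. The first shows that a slice inherits Assumptions 1 and 2.

Write $H_i(x,u)=h_i(x,z(u))$. For a set $I$ of guards, let $G_I$ be the Gram determinant of the vectors $\nabla_uH_i$, $i\in I$, and put $\tilde\Gamma_I=G_I+\sum_{i\in I}H_i^2$. Let $M_j$ be the largest absolute value on $[-1,1]\times Q$ of any partial derivative of order at most $j$ of $(x,u)\mapsto\varphi(x,z(u))$, over all guards and pieces $\varphi$.

**Lemma 1** Under Assumptions 1 and 2, the following hold for all positive integers $j,p$, with constants that may also depend on $j$ and $p$.

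(a) $\|M_j\|_p\le C$.

(b) If $r\ge q+2p$ and $1\le|I|\le q$, then $E\,\tilde\Gamma_I(x,u)^{-p}\le C$ for all $x$ and all $u\in Q$.

*Proof.* (a) Let $\|\Psi\|_{j,p}=\sum_{b\le j}\|\nabla^b\Psi\|_p$ under a standard Gaussian measure. For a vector field $v$, let $\nabla^*v(w)=w\cdot v(w)-\operatorname{div}v(w)$. Meyer's inequality (Nualart 2006, Proposition 1.5.7) states that

$$\|\nabla^*v\|_{j,p}\le C_{j,p}\|v\|_{j+1,p},\qquad 1<p<\infty, \tag{3}$$

with constants independent of the dimension.

Fix $x$, and let $\varphi$ be a guard, a piece, or one of their $x$-derivatives. For a unit vector $e\in\mathbb R^{r+1}$, put $\Phi(e,W)=\varphi(x,\sum_ae_aW_a)$. As a function of $W$, it has the same norms $\|\cdot\|_{j,p}$ as $\varphi(x,\cdot)$. Consider the operators

$$R_{ab}=e_a\partial_{e_b}-e_b\partial_{e_a},\qquad J_{ab}=W_b\cdot\nabla_{W_a}-W_a\cdot\nabla_{W_b}.$$

The chain rule gives $R_{ab}\Phi=J_{ab}\Phi$. Every $R$ commutes with every $J$. Hence a product of $R$'s applied to $\Phi$ equals the reversed product of the corresponding $J$'s applied to $\Phi$.

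For any smooth $\Psi(W)$, let $v$ have block $b$ equal to $\nabla_{W_a}\Psi$, block $a$ equal to $-\nabla_{W_b}\Psi$, and all other blocks zero. Then $\operatorname{div}v=0$, so $J_{ab}\Psi=\nabla^*v$. By (3), $\|J_{ab}\Psi\|_{j,p}\le C\|\Psi\|_{j+2,p}$. Thus any fixed product of $R$'s applied to $\Phi$ has $L^p$ norm at most $C$.

The fields $R_{ab}$ span the tangent space of the sphere. So, with $e(u)=(1,u)/\sqrt{1+|u|^2}$, each derivative in $u$ of $\Phi(e(u),W)$ is a linear combination of such products, with deterministic coefficients bounded on $Q$. This bounds the $L^p$ norm of every derivative at each fixed $(x,u)$. Finally, the supremum of a function on $[-1,1]\times Q$ is at most a constant times the sum of the $L^1$ norms of its derivatives of order at most $r+1$. Minkowski's inequality gives (a).

(b) Fix $(x,u)$ and complete $e(u)$ to an orthonormal basis of $\mathbb R^{r+1}$. The corresponding rotation of $W$ gives independent standard normal vectors $z(u),W_1',\dots,W_r'$. We have $\partial_{u_a}z(u)=\sum_bB_{ab}W_b'$, where the deterministic matrix $B$ satisfies $B^\top B\succeq c_rI_r$ on $Q$ for some $c_r>0$. Therefore

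$$G_I\ge c_r^{|I|}\det(X^\top X),\qquad X_{bi}=\nabla h_i(x,z(u))\cdot W_b'.$$

Given $z(u)$, the matrix $X^\top X$ is Wishart. Its determinant is distributed as $\Xi$ times the Gram determinant in Assumption 2, where $\Xi$ is a product of independent chi-square variables with $r,r-1,\dots,r-|I|+1$ degrees of freedom (Muirhead 1982, Theorem 3.2.15). Each has more than $2p$ degrees of freedom, so $E\,\Xi^{-p}<\infty$. Consequently

$$E\,\tilde\Gamma_I^{-p}\le E\,\Gamma_I^{-p}\cdot E\min\{1,c_r^{|I|}\Xi\}^{-p}\le C.\qquad\square$$

The next lemma converts $q$ orders of transversality into nearly $q$ orders of smoothness of the slice average.

**Lemma 2** Let $\varepsilon\in(0,1)$. There is an $r$, depending only on $m,q,\varepsilon$, with the following property. Let $\Delta\varphi=\sum_ja_j\varphi(x_j)$ satisfy $\sum_j|a_j|\le1$, have its nodes in a subinterval of $[-1,1]$ of length $\delta\le1$, and annihilate polynomials of degree less than $q$. Then, under Assumptions 1 and 2,

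$$E(\Delta f_W)^2\le C\delta^{2q-\varepsilon}.$$

*Proof.* The case $q=0$ is immediate, so let $q\ge1$. Take $r=q+2p$ and $\lambda\ge1$, with $p$ and $\lambda$ to be chosen at the end.

*Step 1: removing the degenerate part of the slice.* Define

$$\psi(x,u)=\prod_{1\le|I|\le q}\chi\big(\lambda\tilde\Gamma_I(x,u)-1\big),\qquad \bar f(x)=\mathbf 1\{M_{q+2}\le\lambda\}\int g(x,z(u))\,\psi\,\omega\,du .$$

By Lemma 1, for each $(x,u)$ the event that $\psi<1$ or $M_{q+2}>\lambda$ has probability at most $C\lambda^{-p}$. Since $\|g(x,Z)\|_4\le C$, the inequalities of Minkowski and Hölder give

$$\|f_W(x)-\bar f(x)\|_2\le C\lambda^{-p/4}. \tag{4}$$

For the next two steps, fix a slice with $M_{q+2}\le\lambda$. Let $\mathcal K$ be the set of $(x,u)$ such that $u\in\operatorname{supp}\omega$ and $\tilde\Gamma_I\ge1/\lambda$ whenever $1\le|I|\le q$. It contains the support of $\psi\omega$.

*Step 2: differentiating $q$ times.* Fix a term $A$ of (1). Let $\chi_\tau(t)=\chi(t/\tau)$, where $q\tau^2\le1/(2\lambda)$. For $I\subseteq A$ with $|I|\le q$, put

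$$P_I=\prod_{i\in I}\chi_\tau'(H_i)\prod_{i\in A\setminus I}\chi_\tau(H_i).$$

Let $\Sigma_I$ be the Gram matrix whose determinant is $G_I$. For $i\in I$, define the smooth vector field

$$V_{I,i}=\chi(8\lambda G_I-1)\sum_{j\in I}(\Sigma_I^{-1})_{ij}\nabla_uH_j ,$$

taken to be zero where $G_I\le1/(8\lambda)$. Then

$$V_{I,i}\cdot\nabla_uH_j=\mathbf 1\{i=j\}\quad\text{for }i,j\in I,\text{ wherever }G_I\ge\frac1{4\lambda}. \tag{5}$$

Set $v_I=-\sum_{i\in I}(\partial_xH_i)V_{I,i}$ and $X_I=\partial_x+v_I\cdot\nabla_u$.

Consider a point of $\mathcal K$ at which $H_i\in[0,\tau]$ for all $i\in I$. There $G_I\ge1/\lambda-q\tau^2\ge1/(2\lambda)$, so (5) gives $X_IH_i=0$ for $i\in I$. It follows that all terms of $X_IP_I$ containing $\chi_\tau''$ vanish on $\mathcal K$. For any smooth $\Psi$ supported in $\mathcal K$ and $|I|<q$, integration by parts therefore yields

$$\frac{d}{dx}\int\Psi P_I\,du=\int\big(\partial_x\Psi+\operatorname{div}_u(\Psi v_I)\big)P_I\,du+\sum_{j\in A\setminus I}\int\Psi\,(X_IH_j)\,P_{I\cup\{j\}}\,du .$$

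Each differentiation adds at most one element to $I$. Starting from $I=\emptyset$ and applying this identity $q$ times, we obtain

$$\frac{d^q}{dx^q}\int F_A(x,z(u))\,\psi\,\omega\,P_\emptyset\,du=\sum_{I\subseteq A,\ |I|\le q}\int\Psi_IP_I\,du, \tag{6}$$

where the $\Psi_I$ are supported in $\mathcal K$ and do not depend on $\tau$.

We have $|\Psi_I|\le C\lambda^{c_1}$, with $c_1$ depending only on $m$ and $q$. Indeed, $\Psi_I$ is a sum of products of powers of $\lambda$, derivatives of $\omega$ and $\chi$, derivatives of order at most $q+1$ of the sliced guards and pieces, and derivatives of $t\mapsto\chi(8\lambda t-1)/t$. The $j$th derivative of the last function is $O(\lambda^{j+1})$. The number of factors in each product is bounded in terms of $m$ and $q$. The slice dimension $r$ affects the number of terms and the constant $C$, but not the power of $\lambda$.

*Step 3: bounding the integrals uniformly in $\tau$.* Fix a smooth $\tilde\omega\ge0$ that has compact support inside $Q$ and equals 1 on $\operatorname{supp}\omega$. For nonempty $I$, put $\Theta=\tilde\omega\,\chi(4\lambda G_I-1)$. Then $\Theta=1$ at every point of $\mathcal K$ where $P_I\ne0$, and (5) holds on the open set where $\Theta\ne0$. Hence, for each $x$,

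$$\int\mathbf 1_{\mathcal K}P_I\,du\le\int\Theta\prod_{i\in I}\chi_\tau'(H_i)\,du=\int\Theta\,\Big[\prod_{i\in I}(V_{I,i}\cdot\nabla_u)\Big]\prod_{i\in I}\chi_\tau(H_i)\,du .$$

Integrate by parts $|I|$ times and use $0\le\chi_\tau\le1$. The same count of factors bounds the right side by $C\lambda^{c_2}$, with $c_2$ depending only on $m$ and $q$. For $I=\emptyset$ the left side is at most 1.

Thus (6) is at most $C\lambda^c$ in absolute value, where $c=c_1+c_2$ may be taken to be at least 1. By Taylor's theorem, $\Delta$ applied to the integral on the left of (6) is at most $C\lambda^c\delta^q$ in absolute value. As $\tau\downarrow0$, $\chi_\tau(t)\to\mathbf 1\{t>0\}$ for every $t$. Dominated convergence and summation over $A$ give $|\Delta\bar f|\le C\lambda^c\delta^q$.

Together with (4), this shows that

$$\|\Delta f_W\|_2\le C\big(\lambda^c\delta^q+\lambda^{-p/4}\big).$$

Because $c$ does not depend on $r$, we may now choose $p=\lceil8cq/\varepsilon\rceil$ and $\lambda=\delta^{-\varepsilon/(2c)}$. Both terms are then at most $\delta^{q-\varepsilon/2}$. $\square$

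The third lemma bounds the integration error. It uses Assumption 2 only for single guards.

**Lemma 3** Under Assumptions 1 and 2 with $q\ge1$, we have $E(I_N(x)-f_W(x))^2\le CN^{4\alpha-2}$ for all $x$ and $N$.

*Proof.* We first show that every guard satisfies

$$P(|h(x,Z)|\le t)\le C\sqrt t,\qquad 0<t\le1. \tag{7}$$

Take a smooth nondecreasing $\vartheta$ with values in $[0,1]$ and $\vartheta'\ge1/(3t)$ on $[-t,t]$. Gaussian integration by parts and (3) give

$$E[\vartheta'(h)|\nabla h|^2]=E[\vartheta(h)\nabla^*\nabla h]\le C.$$

Hence $P(|h|\le t,\ |\nabla h|^2\ge\sqrt t)\le C\sqrt t$. On the rest of $\{|h|\le t\}$ we have $h^2+|\nabla h|^2\le2\sqrt t$, which has probability at most $2K_1\sqrt t$ by Assumption 2. This proves (7).

Members of $\mathcal H_N$ are bounded by $CN^\alpha$, and $\log|\mathcal H_N|\le CN^\alpha\log(2N)$. In particular, the lemma is immediate for bounded $N$, and we may take $N$ large. Abbreviate $g(x,z(u))$ to $g$.

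By Lemma 1(a), $M_s\le N^\alpha$ except with probability $CN^{-2}$. On this event, replace each guard and piece by its Taylor polynomial on each subcube, and round the coefficients toward zero. The resulting error is at most

$$CN^\alpha N^{-\alpha s/r}+CN^{-6}\le CN^{-6}.$$

This gives a member of $\mathcal H_N$ that is within $1/N$ of $g$ wherever all $|H_i|>CN^{-6}$. Each sampled input $z(u)$ is standard normal. By (7), the probability that some fitting point has $|H_i|\le CN^{-6}$ for some $i$ is at most $CN\cdot N^{-3}$. Thus a fit is found except with probability $CN^{-2}$.

Let $\eta=(\log|\mathcal H_N|+2\log N)/N$. Given $W$, a fixed member that differs from $g$ by more than $1/N$ on a set of $\omega$-measure exceeding $\eta$ fits the data with probability at most $e^{-\eta N}$. The probability that any such member fits is therefore at most $N^{-2}$.

Outside these exceptional events,

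$$\int(g-\hat\varphi)^2\omega\,du\le N^{-2}+CN^{2\alpha}\eta\le CN^{4\alpha-1}.$$

By the Cauchy-Schwarz inequality and $\|g\|_4\le C$, the exceptional events contribute at most $CN^{2\alpha-1}$ to the expectation of this integral. Given $W$ and $\hat\varphi$, the two averages in $I_N(x)$ are independent and their means sum to $f_W(x)$. Their expected variances are at most $CN^{2\alpha}/N^2$ and $CN^{4\alpha-1}/N$. $\square$

*Proof of Theorem 1.* Take $r$ from Lemma 2 and $\alpha=\varepsilon/(4q+4)$. For $l\ge1$ and $q\ge1$, Lemmas 2 and 3 with $N_l=\delta_l^{-q}$ give

$$E\xi_l^2\le C\delta_l^{-2k}\big(\delta_l^{2q-\varepsilon}+N_l^{4\alpha-2}\big)\le C\delta_l^{2q-2k-\varepsilon}. \tag{8}$$

If $l=0$ or $q=0$, then $N_l=1$ and (8) follows from $\|I_1(x)\|_2\le C$.

Next we bound the bias. We claim that

$$(D_{\delta_L}f-\theta)^2\le C\delta_L^{2(\beta-k)-\varepsilon}. \tag{9}$$

Under Assumption 3 this follows from Taylor's theorem. Suppose instead that $\beta=q$. Lemma 2 shows that the $q$th differences of $f$ with step $\delta$ are $O(\delta^{q-\varepsilon/2})$, uniformly on $[-1,1]$. A bounded function whose $q$th differences are uniformly $O(\delta^a)$, with $k<a<q$, is $k$ times continuously differentiable (the Hölder-Zygmund characterization; DeVore and Lorentz 1993, Chapter 2). Hence $D_\delta f\to\theta$. Summing $|\Delta_lf|\le\|\xi_l\|_2$ over $l>L$ now gives (9).

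The first $t$ rounds use at most $\sum_l4\beta N_l\,t/T_l\le7\beta t$ calls. So the number $t$ of rounds completed within $n$ calls is at least $\lfloor n/(7\beta)\rfloor$. The corresponding $L$ satisfies $L\le\log_2t$ and

$$1/t\le\delta_L^{2\beta-q}\le C(L+2)^2/t. \tag{10}$$

Since $2\beta-q\ge q$, every level $l\le L$ has $T_l\le t$. It has therefore received at least $t/(2T_l)$ independent samples. By (8) and (9),

$$E(\hat\theta_n-\theta)^2\le\frac Ct\sum_{l=0}^L(l+1)^2\delta_l^{\,q-2k-\varepsilon}+C\delta_L^{2(\beta-k)-\varepsilon}.$$

If $q\le2k$, then (10) bounds both terms by $C\log^3(2t)\,t^{-(2\beta-2k-\varepsilon)/(2\beta-q)}$. This gives part 1, because $2\beta-q\ge2$.

If $q>2k$, then $q-2k-\varepsilon>0$ and the sum is bounded. Also $2(\beta-k)-\varepsilon>2\beta-q$, so the last term is $O(1/t)$ by (10). Finally, the estimator $\xi_l/p_l$ has second moment

$$\sum_l\frac{E\xi_l^2}{p_l}\le C\sum_l(l+1)^2\delta_l^{\,q-2k-\varepsilon}\le C.$$

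Its mean is $\sum_l\Delta_lf=\theta$, and its expected number of calls is at most $\sum_l4\beta N_lp_l\le C$. $\square$

### 3.2 Lower Bound

Let $\mathcal G_d$ be the class of simulators with $d$ inputs and at most $m$ guards that satisfy Assumptions 1–3. Define

$$\mathcal R(n,d)=\inf_{\hat\theta}\sup_{g\in\mathcal G_d}E(\hat\theta-\theta)^2 .$$

The infimum is over all procedures making at most $n$ calls. They may be randomized and nonlinear, may know $n$ and the class, and may choose each $(x,z)$ using all earlier outputs.

**Theorem 2** (Optimality among all adaptive procedures)
Let $k\ge1$, $q\ge0$, $\beta\ge\max\{k+1,q\}$ and $m\ge q+2$. There are constants $K_j^0$, $c>0$ and $C$, depending only on $k,\beta,q$, such that the following hold whenever $K_j\ge K_j^0$ for all $j$.

1. For all large $n$ and all $d\ge2\log_2n+q+2$, we have $\mathcal R(n,d)\ge e^{-C\sqrt{\log n}}\,n^{-\gamma}$, with $\gamma$ as in (2).
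2. For all large $n$ and all $d\ge n^2$, we have $\mathcal R(n,d)\ge c/n$.
3. If $q<2k$, no unbiased estimator has both its variance and its expected number of calls bounded uniformly over $\bigcup_d\mathcal G_d$.

*Proof.* We compare two priors on simulators, as in Tsybakov (2009, Section 2.7.4). Suppose that, for some $\theta_*$ and $\zeta>0$:

(i) with probability at least $0.95$ under each prior, the simulator is in $\mathcal G_d$, with $\theta\ge\theta_*+\zeta$ under the first prior and $\theta\le\theta_*-\zeta$ under the second;

(ii) the two laws of the observed outputs have Kullback-Leibler divergence at most $1/2$.

By Pinsker's inequality, the laws are within $1/2$ in total variation. Under one of the priors, $\hat\theta$ then falls on the wrong side of $\theta_*$ with probability at least $1/4$. Hence

$$P(|\hat\theta-\theta|\ge\zeta)\ge1/5\quad\text{for some }g\in\mathcal G_d. \tag{11}$$

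*Step 1: storing many independent values in a smooth function.* Let $J=\lceil2\log_2n\rceil$. For $e\in\{-1,1\}^J$ and $w\in\mathbb R^J$, define

$$\psi_e(w)=\prod_{j=1}^J\chi(\sqrt J\,e_jw_j-2),\qquad \psi_e^+(w)=\prod_{j=1}^J\chi(\sqrt J\,e_jw_j-1).$$

Both are supported inside the orthant with sign pattern $e$, and $\psi_e^+=1$ on the support of $\psi_e$. Given signs $\sigma_e\in\{-1,1\}$ and locations $y_e\in[0,1]^q$, put

$$\bar\sigma(w)=\sum_e\sigma_e\psi_e(w),\qquad \bar y(w)=\sum_ey_e\psi_e^+(w).$$

Each of the $J^i$ partial derivatives of order $i$ of these functions is $O(J^{i/2})$, so the array of them has norm $O(J^i)$. They all vanish unless every $|w_j|\ge J^{-1/2}$, an event of Gaussian probability at most $e^{-c\sqrt J}$. The $L^p$ norm of the array is thus $O(J^ie^{-c\sqrt J/p})$, which is bounded in $J$ for each $i$ and $p$.

On the other hand, each $\psi_e$ has Gaussian mean $2^{-J}\mu$, where

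$$1\ge\mu\ge P\big(|N(0,1)|\ge3/\sqrt J\big)^J\ge e^{-C\sqrt J}. \tag{12}$$

*Step 2: hiding a simplex in each orthant.* Fix a bounded simplex

$$S=\{(t,y)\in\mathbb R\times\mathbb R^q:\ a_it+v_i\cdot y<1,\ i=1,\dots,q+2\}\subseteq[-R,R]^{q+1}$$

such that any $q$ of the $v_i$ are linearly independent. A small generic perturbation of any simplex containing the origin in its interior will do. Let $\phi$ and $\phi_q$ be the standard normal densities on $\mathbb R$ and $\mathbb R^q$. When $q=0$, the variable $y$ is absent and $\phi_0=1$. Fix $t_0$ so large that $\phi^{(k)}(-t_0-t)>0$ for $|t|\le R$.

Write $z=(z_0,y,w)\in\mathbb R^{1+q+J}$ and ignore any further inputs. For $b\in(0,1]$, consider

$$g(x,z)=\bar\sigma(w)\,\mathbf 1\big\{\big(x-b(z_0+t_0),\ y-\bar y(w)\big)\in bS\big\}. \tag{13}$$

Its guards are

$$h_i=b-a_i\big(x-b(z_0+t_0)\big)-v_i\cdot\big(y-\bar y(w)\big).$$

By Step 1, Assumption 1 holds with constants independent of $n$, $b$, the signs and the locations. So does Assumption 2, because the Gram matrix of any $q$ or fewer gradients dominates that of the corresponding $v_i$.

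Since $\bar y=y_e$ on the support of $\psi_e$, a change of variables gives

$$f^{(j)}(x)=\mu\,b^{q-j}\int_S\phi^{(j)}(x/b-t_0-t)\,Y(y)\,dt\,dy,\qquad Y(y)=2^{-J}\sum_e\sigma_e\,\phi_q(y_e+by). \tag{14}$$

*Step 3: the priors.* Let $b=c_0n^{-1/(2\beta-q)}$, with a small constant $c_0\le1$, and let $\rho=b^{\beta-q}/2$. Under both priors, all signs and locations are independent and the $y_e$ are uniform on $[0,1]^q$. The signs have mean $\rho$ under the first prior and $-\rho$ under the second.

Uniformly on $S$, we have $c\rho\le\pm EY(y)\le\rho$ and $\operatorname{Var}Y(y)\le2^{-J}\le n^{-2}$. Also $\rho\ge cn^{-1/2}$, because $(\beta-q)/(2\beta-q)\le1/2$. Hence $\rho^{-1}\int_S|Y-EY|\to0$ in probability. By (14), with probability tending to one,

$$\sup_x|f^{(\beta)}(x)|\le Cb^{q-\beta}\rho\le C,\qquad \pm\theta\ge c\mu\,b^{q-k}\rho .$$

For suitable $K_j^0$, this proves (i) with $\theta_*=0$ and $\zeta=c\mu\,b^{\beta-k}$.

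*Step 4: the information in $n$ adaptive calls.* Condition on the procedure's internal randomization. A call returns zero unless $\psi_e(w)>0$ for some $e$, which is then unique. In that case it returns

$$\sigma_e\,\psi_e(w)\,\mathbf 1\{y_e\in B\},$$

where $B$ is a set determined by the call, of volume at most $\pi_0=(2Rb)^q$. Say that the call *hits* orthant $e$ if $y_e\in B$.

Any history of outputs is the intersection of separate constraints on the individual locations with the values of the signs in the orthants already hit. Given the history, the locations therefore have the same law under both priors. The remaining signs keep their prior law and are independent of the locations. By the chain rule, the divergence equals the expected number of distinct orthants hit, multiplied by the divergence for one sign. The latter is

$$\rho\log\frac{1+\rho}{1-\rho}\le3\rho^2.$$

If an orthant has received $j\le1/(2\pi_0)$ calls and no hit, its location is conditionally uniform on a set of volume at least $1-j\pi_0\ge1/2$. The next call to it hits with probability at most $2\pi_0$. Moreover, at most $2\pi_0n$ orthants receive more than $1/(2\pi_0)$ calls. The expected number of orthants hit is thus at most $4\pi_0n$, and the divergence is at most

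$$12\pi_0\rho^2n=3(2R)^q\,c_0^{2\beta-q}.$$

For small $c_0$ this proves (ii). By (11) and (12),

$$\mathcal R(n,d)\ge e^{-C\sqrt{\log n}}\,n^{-2(\beta-k)/(2\beta-q)}.$$

To finish part 1, replace (13) by $g=x^k\bar\sigma(w)$ and take $\rho=n^{-1/2}/3$. Each call reveals at most one sign, so the divergence is at most $3n\rho^2=1/3$. Here $\theta=k!\,\mu\,2^{-J}\sum_e\sigma_e$, and (i) holds with $\zeta=\mu\rho/2$. This gives $\mathcal R(n,d)\ge e^{-C\sqrt{\log n}}/n$.

*Step 5: parts 2 and 3.* For part 2, take $g=x^k\cos(a\cdot z)$ with $a\sim N(0,\nu I_d/d)$, where $\nu=1$ or $\nu=1+n^{-1/2}$. Then $\theta=k!\,e^{-|a|^2/2}$, and $|a|^2=\nu+O_P(1/n)$ since $d\ge n^2$. For suitable $K_j^0$, the simulator is in $\mathcal G_d$ when $|a|\le2$. Thus (i) holds with $\zeta=cn^{-1/2}$.

Suppose that each call reveals $a\cdot z$ itself. After orthogonalizing the queries, each call shows at most one new coordinate of $a$, which is $N(0,\nu/d)$ independently of the past. Each such coordinate contributes at most $1/(4n)$ to the divergence. This proves (ii), and part 2 follows.

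For part 3, suppose that such an estimator exists. Average $\lfloor c'n\rfloor$ independent copies, stopping with output zero if this would exceed $n$ calls. For small $c'$, the inequalities of Markov and Chebyshev show that the error is at most $Cn^{-1/2}$ with probability at least $0.9$, uniformly over the class. When $q<2k$, the value of $\zeta$ in Step 3 satisfies $\zeta\sqrt n\to\infty$. This contradicts (11). $\square$

Since $\varepsilon$ in Theorem 1 is arbitrary, the two theorems together prove (2).

## 4 EXAMPLES AND COMPARISONS

### 4.1 Comparison with the Classical Rates

Table 1 lists the optimal exponents in three common settings. The first two entries in the column $q=0$ are the exponents attained online by Duplay, Lam, and Zhang (2018). The column $q=1$ contains the classical CRN exponents for outputs with jumps.

Table 1: The exponent $\gamma$ in the minimax MSE $n^{-\gamma+o(1)}$. Entries with $q>\beta$ are omitted.

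| Setting | $q=0$ | $q=1$ | $q=2$ | $q=3$ | $q=4$ |
|---|---|---|---|---|---|
| First derivative, $\beta=2$ | 1/2 | 2/3 | 1 | | |
| First derivative, $\beta=3$ | 2/3 | 4/5 | 1 | 1 | |
| Second derivative, $\beta=4$ | 1/2 | 4/7 | 2/3 | 4/5 | 1 |

### 4.2 Checking the Assumptions

**Barrier crossing.** Let $\varphi$ be smooth, with $E\varphi(Z_1)=0$, with $\varphi'\ge c>0$, and with all derivatives of positive order bounded. Let $m$ divide $d$. Consider a random walk compared with smooth barriers $b_i(x)$ at $m$ evenly spaced times:

$$h_i(x,z)=d^{-1/2}\sum_{j\le id/m}\varphi(z_j)-b_i(x).$$

Let the output be the indicator that no barrier is exceeded.

The moments of $h_i$ are bounded uniformly in $d$ by Gaussian concentration. Its $j$th derivative in $z$ is a diagonal array of norm at most $\sup|\varphi^{(j)}|$. So Assumption 1 holds. Successive differences of the gradients are orthogonal, with squared lengths at least $c^2/m$. Hence $\Gamma_I\ge(c^2/m)^{|I|}$, and Assumption 2 holds for every $q$. Taking $\beta=q=2k+1$ in Theorem 1, a derivative of any order $k$ has an unbiased black-box estimator whose variance and expected number of calls are bounded independently of the number of steps.

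**Order of events.** Let $X_1,X_2,\dots$ be a fixed number of independent normalized walks of the same kind, regarded as centered event times. Suppose that the output is a fixed function of the signs of $X_i-X_j-b_{ij}(x)$, $i<j$, with smooth offsets $b_{ij}$. Any two of these guards have Gram determinant at least $3c^4$. The three guards comparing a triple of events, however, have dependent gradients. Assumption 2 thus holds with $q=2$ whatever the offsets are. Theorem 1 with $\beta=q=2$ gives MSE $O(n^{-1+\varepsilon})$ for the first derivative, with no separate assumption on $f$.

### 4.3 Limitations

The number of guards is fixed, and the constants depend on it. The procedure needs valid values of $m$, $q$ and $\beta$. The lower bound lets $d$ grow logarithmically with $n$, so it does not exclude faster rates for fixed $d$ as $n\to\infty$. For $q\le2k$ we determine the MSE only up to a factor $n^{o(1)}$. In particular, we do not settle whether an unbiased estimator with uniformly bounded variance and expected cost exists at the threshold $q=2k$.

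## REFERENCES

Bakhvalov, N. S. 1959. "On the Approximate Calculation of Multiple Integrals". English translation in *Journal of Complexity* 31(4):502–516, 2015.

Bayer, C., C. Ben Hammouda, and R. Tempone. 2020. "Numerical Smoothing and Hierarchical Approximations for Efficient Option Pricing and Density Estimation". *arXiv preprint arXiv:2003.05708*.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1987. "Occam's Razor". *Information Processing Letters* 24(6):377–380.

DeVore, R. A., and G. G. Lorentz. 1993. *Constructive Approximation*. Springer.

Duplay, T., H. Lam, and X. Zhang. 2018. "Achieving Optimal Bias-Variance Tradeoff in Online Derivative Estimation". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.

Fournié, E., J.-M. Lasry, J. Lebuchoux, P.-L. Lions, and N. Touzi. 1999. "Applications of Malliavin Calculus to Monte Carlo Methods in Finance". *Finance and Stochastics* 3(4):391–412.

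Fox, B. L., and P. W. Glynn. 1989. "Replication Schemes for Limiting Expectations". *Probability in the Engineering and Informational Sciences* 3(3):299–318.

Giles, M. B. 2008. "Multilevel Monte Carlo Path Simulation". *Operations Research* 56(3):607–617.

Giles, M. B., and A.-L. Haji-Ali. 2022. "Multilevel Path Branching for Digital Options". *arXiv preprint arXiv:2209.03017*.

Glasserman, P. 2004. *Monte Carlo Methods in Financial Engineering*. Springer.

Gong, W.-B., and Y.-C. Ho. 1987. "Smoothed (Conditional) Perturbation Analysis of Discrete Event Dynamical Systems". *IEEE Transactions on Automatic Control* 32(10):858–866.

Lakshtanov, E. 2026. "Unbiased Monte Carlo Greeks for Discontinuous Payoffs". *arXiv preprint arXiv:2609.06137*.

Lam, H., H. Li, and X. Zhang. 2021. "Minimax Efficient Finite-Difference Stochastic Gradient Estimators Using Black-Box Function Evaluations". *Operations Research Letters* 49(1):40–47.

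Lam, H., X. Zhang, and X. Zhang. 2023. "Enhanced Balancing of Bias-Variance Tradeoff in Stochastic Estimation: A Minimax Perspective". *Operations Research* 71(6):2352–2373.

L'Ecuyer, P., and G. Perron. 1994. "On the Convergence Rates of IPA and FDC Derivative Estimators". *Operations Research* 42(4):643–656.

Li, H., H. Lam, and Y. Peng. 2026. "Near-Oracle Robustification of Finite-Difference Stochastic Gradient Estimators via Cheap Pilot Calibration". *arXiv preprint arXiv:2607.23725*.

Ma, S., and H. Huang. 2025. "On the Optimal Construction of Unbiased Gradient Estimators for Zeroth-Order Optimization". *arXiv preprint arXiv:2510.19953*.

Muirhead, R. J. 1982. *Aspects of Multivariate Statistical Theory*. Wiley.

Nualart, D. 2006. *The Malliavin Calculus and Related Topics*. 2nd ed. Springer.

Peng, Y., M. C. Fu, J.-Q. Hu, and B. Heidergott. 2018. "A New Unbiased Stochastic Derivative Estimator for Discontinuous Sample Performances with Structural Parameters". *Operations Research* 66(2):487–499.

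Pisier, G. 1986. "Probabilistic Methods in the Geometry of Banach Spaces". In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased Estimation with Square Root Convergence for SDE Models". *Operations Research* 63(5):1026–1043.

Richardson, N., D. Oktay, Y. Ovadia, J. Bowden, and R. P. Adams. 2024. "Fiber Monte Carlo". In *International Conference on Learning Representations*.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.
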